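# Robust existence of two-frequency steady states is equivalent to incremental stability for Lurye systems with saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a periodically forced Lurye system, existence of a steady state is usually obtained from boundedness and a fixed point theorem. Incremental conditions are needed only for uniqueness and attraction. We show that this separation breaks down when two incommensurate frequencies are present. Consider a stable, strictly proper rational plant in feedback with a saturation. A steady state exists for all two-frequency inputs and all nearby plants if and only if the loop has finite incremental gain. The steady state may be unstable or discontinuous, and may contain subharmonics of any order fixed in advance. For multivariable gradient nonlinearities the plant need not be perturbed: if it is stable for all linear gains in the slope range but strictly violates the circle criterion, then for some such nonlinearity two pure tones admit no steady state. Finally, we construct a saturated loop with pure delays that has an O'Shea–Zames–Falb multiplier and a smooth periodic input, but no periodic solution of any period. This disproves a conjecture of Heath, Das and Carrasco. The proofs use finite groups that act on disks without fixed points.

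## I. Introduction

The O'Shea–Zames–Falb (OZF) multipliers [1] certify finite gain for many Lurye systems that fail the circle criterion. They do not certify finite incremental gain [2], [3], the continuity property that Zames regarded as part of stability [4]. How much is lost with this property?

Heath, Das and Carrasco [5] show that a good deal survives. An OZF multiplier bounds the response to noise about any constant operating point. For finite-dimensional plants it also ensures that Lipschitz periodic excitation has some periodic response. If one of Altshuller's multipliers [6] is suitable, that response is unique and attractive. The circle criterion returns only when Altshuller multipliers are required at every period. Existence thus appears to be the undemanding part of the theory, and Conjecture 2b of [5] proposes that it follows from boundedness alone, whatever the internal structure of the plant.

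We show that existence becomes as demanding as uniqueness once there is a second frequency. By a steady state we mean any square-summable solution of the full harmonic balance equations, with subharmonics allowed of an order fixed in advance. There are three results.

- **Saturation (Theorem 1).** Let the plant be stable, strictly proper and rational. Steady states exist for all two-frequency inputs, robustly under small $\mathcal L_1$ changes of the impulse response, if and only if the incremental gain is finite.
- **Multivariable nonlinearities (Theorem 2).** Let such a plant act on each channel, and let the loop be stable for every linear gain in the slope range. If the circle criterion is strictly violated, some smooth gradient nonlinearity has no steady state under two pure tones. The plant is not perturbed, and the number of channels does not depend on it.
- **Periodic excitation (Theorem 3).** A delay can supply the second frequency. There is a scalar saturated loop with pure delays, a suitable OZF multiplier and a smooth periodic input that has no periodic solution. Hence Conjecture 2b of [5] is false.

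The obstruction is topological. By Brouwer's theorem a cyclic group cannot act on a disk without a fixed point. Oliver [7] showed that a finite abelian group with two generators can. We attach one generator to each frequency and obtain a forced map with no invariant graph, even approximately. We then show that a loop which amplifies increments can be made to imitate this map.

The positive directions of Theorems 1 and 2 are classical in substance [8], [9]. Incremental stability is related to time-varying linear gains in [10], and Lemma 4 is a version of that relation. The use of many channels to obtain exactness follows Kharitenko and Scherer [11], who treat finite gain. The closest earlier negative results are those of Fink and Frederickson [12], who showed that ultimate boundedness does not give almost periodic solutions, and Ochs and Oseledets [13], who showed that topological fixed point theorems fail for random maps. Those are specially constructed examples. Here non-existence persists under perturbation, and we locate the stability boundary at which it begins. We know of no earlier use of Oliver's theorem for this purpose.

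## II. Preliminaries

### A. Lurye systems

We consider the loop
$$u=r-G\phi(u),\tag{1}$$
which is that of [5] with $r_1=0$, $r_2=r$ and $u_2=u$. A convolution operator and its transfer function share one symbol. The impulse response of $G$ is $g$, and $\|G\|_1$ is its $\mathcal L_1$ norm, with an impulse counted by the modulus of its weight. Let $\mathcal R$ be the class of stable, strictly proper, real rational transfer functions. The saturation $\operatorname{sat}(x)=\max(-1,\min(1,x))$ acts on vectors componentwise, and $|\cdot|$ is the Euclidean norm.

The loop has **finite incremental gain** if there is an $h$ such that any two solutions starting from rest satisfy $\|u-u'\|\le h\|r-r'\|$ in $\mathcal L_2[0,\ell]$ for every $\ell$.

An **OZF multiplier** $M$ is the identity minus a convolution whose kernel is non-negative and has mass less than one. The kernel may be non-causal and may contain impulses. The multiplier is **suitable** for $1+G$ if $\inf_\omega\operatorname{Re}[M(j\omega)(1+G(j\omega))]>0$. Since $|M(j\omega)|\le2$, suitability persists under small changes of $G$ in $\|\cdot\|_1$.

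### B. Steady states

Fix $\omega_1,\omega_2>0$ with irrational ratio and an integer $q\ge1$. Put $\nu=(\omega_1,\omega_2)/2\pi$ and $\mathbb T=\mathbb R/\mathbb Z$. A **two-frequency input** is a signal $r(t)=R(t\nu)$ with $R$ continuous on $\mathbb T^2$.

**Definition 1.** A **steady state of order $q$** is a function $U\in\mathcal L_2(\mathbb R^2/q\mathbb Z^2)$ such that
$$U(\vartheta)=R(\vartheta)-\int_0^\infty g(t)\,\phi\big(U(\vartheta-t\nu)\big)\,dt\quad\text{for almost every }\vartheta.\tag{2}$$

In Fourier coefficients, (2) is harmonic balance at all the frequencies $(n_1\omega_1+n_2\omega_2)/q$. Every quasi-periodic solution with these frequencies gives a steady state. The usual case is $q=1$, and $q=n!$ admits all subharmonics of order at most $n$.

We choose Borel representatives throughout. By Fubini's theorem, $u(t)=U(\vartheta+t\nu)$ satisfies (1) on the whole time axis, with input $R(\vartheta+t\nu)$, along almost every line. Integrals and convolutions along lines are measurable functions of the starting point.

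The Euclidean algorithm gives matrices in $GL_2(\mathbb Z)$ that take $\nu$ to
$$(1,\alpha)/T,\qquad \alpha\in(0,1)\text{ irrational},\tag{3}$$
with $T\to\infty$. These changes of coordinates preserve $\mathbb Z^2$ and $q\mathbb Z^2$. We fix a subsequence along which $\alpha$ converges to some $\alpha_0$, and "$T$ large" refers to this subsequence. In these coordinates the **frame** $(p,\theta)\in\mathbb Z\times\mathbb R$ is the segment
$$(p+t/T,\ \theta+\alpha t/T),\qquad 0\le t<T.$$
It is followed by the frame $(p+1,\theta+\alpha)$.

### C. Results from the literature

**(F1)** Let $\Gamma$ be the alternating group $A_5$ [14], or a finite abelian group with at least three non-cyclic Sylow subgroups [7]. Then $\Gamma$ acts on some closed disk with no point fixed by the whole group. The action can be taken smooth [7] and then triangulated [15]. So $\Gamma$ acts simplicially on a finite contractible complex $K$ with no invariant simplex.

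A compact contractible polyhedron is an absolute retract. Thus every continuous map into $K$ from a closed subset of a metric space extends to the whole space.

**(F2)** Every continuous map from a compact subset of a Euclidean space into a Euclidean space is a uniform limit of maps $x\mapsto W_2\operatorname{sat}(W_1x+\beta_1)$ [16].

**(F3)** Glue finitely many unit squares by translations, right sides to left sides and tops to bottoms, to form a connected surface. The straight-line flow in any direction of irrational slope is ergodic for area [17], [18].

## III. A robust obstruction to fixed points

Take $\Gamma$ and $K$ as in (F1), with vertices $1,\dots,m$. Realise $K$ as a union of faces of the standard simplex in $\mathbb R^m\subset\mathbb C^m$, so that $\Gamma$ acts by permutation matrices. We identify a simplex with its non-empty vertex set. Put
$$\eta_0=\frac1{3m},\qquad \mathcal N=\{x\in\mathbb C^m:\operatorname{dist}(x,K)\le\eta_0\},\qquad S(x)=\{i:\operatorname{Re}x_i>\eta_0\}.$$
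Then $S(\gamma x)=\gamma S(x)$ for $\gamma\in\Gamma$.

**Lemma 1.** *For $x\in\mathcal N$ the set $S(x)$ is a simplex of $K$. There is a continuous map $P:\mathcal N\to K$, commuting with $\Gamma$, such that for $x\in\mathcal N$ and $\gamma\in\Gamma$,*
$$|x'-\gamma P(x)|\le\eta_0\quad\Longrightarrow\quad S(x')\subseteq\gamma S(x).\tag{4}$$

*Proof.* Let $|x-y|\le\eta_0$ with $y\in K$. Some $y_i$ is at least $3\eta_0$, so $S(x)$ is non-empty. Also $S(x)$ lies in the support of $y$, so it is a simplex. Define
$$P(x)_i=\frac{(\operatorname{Re}x_i-\eta_0)_+}{\sum_l(\operatorname{Re}x_l-\eta_0)_+}.$$
This is a point of $K$ with support $S(x)$. The same argument applied to $x'$, with $y=\gamma P(x)$, gives (4). ∎

**Definition 2.** Let $F:\mathbb T\times\mathbb R^n\to\mathbb R^n$. An **$(\alpha,\eta)$-graph** of $F$ is a family of measurable maps $X_p:\mathbb R\to\mathbb R^n$, $p\in\mathbb Z$, with period $q$ in both $p$ and $\theta$, such that
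$$|X_{p+1}(\theta+\alpha)-F(\theta,X_p(\theta))|\le\eta\quad\text{for all }p\text{ and almost every }\theta.$$
We say $F$ is **obstructed at $\alpha_*$ with tolerance $\eta>0$** if it has no $(\alpha,\eta)$-graph for any irrational $\alpha$ with $|\alpha-\alpha_*|\le\eta$.

A map that is uniformly close enough to an obstructed map is obstructed too.

**Lemma 2.** *For every real $\alpha_*$ there is a continuous $F$ with $|F|\le1$ that is obstructed at $\alpha_*$. Its dimension depends only on $q$.*

*Proof.* Let $N$ be the product of three distinct primes that do not divide $q$. Apply (F1) to $\Gamma=\mathbb Z_N\times\mathbb Z_N$, with generators $a$ and $b$. Let $a^\theta$, $\theta\in\mathbb R$, be a continuous one-parameter group of unitary matrices with $a^1=a$.

Extend $P$ to $P_0:\mathbb C^m\to K$. The map $P_1=a^{-1}P_0a$ also extends $P$. Extending from the closed set $(\{0,1\}\times\mathbb C^m)\cup([0,1]\times\mathcal N)$ gives a homotopy $P_\theta:\mathbb C^m\to K$ with $P_\theta=P$ on $\mathcal N$. Continue it to all real $\theta$ by $P_{\theta+1}=a^{-1}P_\theta a$. On $\mathbb C^m=\mathbb R^{2m}$ define
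$$F(\theta,x)=a^{\theta+\alpha_*}\,b\,P_\theta(a^{-\theta}x).$$
This has period one in $\theta$ because $ab=ba$.

Suppose $X$ is an $(\alpha,\eta)$-graph with $\alpha$ irrational and $|\alpha-\alpha_*|\le\eta$. Put $Z_p(\theta)=a^{-\theta}X_p(\theta)$. If $\eta$ is small enough then, almost everywhere,
$$|Z_{p+1}(\theta+\alpha)-bP_\theta(Z_p(\theta))|\le\eta+\|a^{\alpha_*-\alpha}-I\|\le\eta_0.$$
Hence every $Z_p$ takes values in $\mathcal N$, where $P_\theta=P$. Applying (4) $q$ times, we find that the simplex $\sigma(\theta)=S(Z_0(\theta))$ satisfies
$$\sigma(\theta+q)=a^{-q}\sigma(\theta),\qquad \sigma(\theta+q\alpha)\subseteq b^q\sigma(\theta).$$

The number of vertices of $\sigma(\theta)$ has period $q$, and its mean is unchanged by translation. So the inclusion is an equality almost everywhere. It follows that $\sigma$ has the incommensurate periods $Nq$ and $Nq\alpha$, and is therefore almost everywhere constant. Its value is invariant under $a^q$ and $b^q$, which generate $\Gamma$. This contradicts (F1). ∎

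**Lemma 3.** *There are a square matrix $W$ and a continuous $\beta:\mathbb T\to\mathbb R^n$ such that $(\theta,Y)\mapsto\operatorname{sat}(WY+\beta(\theta))$ is obstructed at $\alpha_0$.*

*Proof.* By Lemma 2 take $F$ obstructed at $2\alpha_0$ with tolerance $\eta$. Embed $\mathbb T$ in the plane and use (F2) to obtain
$$|F(\theta,x)-W_2\operatorname{sat}(W_1x+\beta_1(\theta))|\le\eta/2$$
whenever all components of $x$ lie in $[-2,2]$. Consider the map
$$(X,Z)\mapsto\big(\operatorname{sat}(W_2Z),\ \operatorname{sat}(W_1X+\beta_1(\theta))\big).$$
Let $(X_p,Z_p)$ be an $(\alpha,\eta')$-graph of it with $\eta'\le1$. The components of $X_p$ lie in $[-2,2]$. The saturation is non-expansive and fixes the values of $F$, so
$$|X_{p+2}(\theta+2\alpha)-F(\theta,X_p(\theta))|\le\eta/2+(1+\|W_2\|)\eta'.$$
For small $\eta'$, the family $(X_{2p})$ is thus a $(2\alpha,\eta)$-graph of $F$. This is impossible for irrational $\alpha$ near $\alpha_0$. ∎

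## IV. Lurye systems with saturation

In this section $\phi=\operatorname{sat}$ and $G\in\mathcal R$. On an interval $[0,\ell]$, the symbol $*$ denotes convolution starting from rest.

### A. Incremental gain and amplification

**Lemma 4.** *If the incremental gain is at most $h$, then*
$$\|v\|\le h\,\|v+g*(\kappa v)\|\tag{5}$$
*for all $\ell$, all measurable $\kappa:[0,\ell]\to[0,1]$ and all $v\in\mathcal L_2[0,\ell]$.*

*Proof.* First let $\kappa$ take values in $\{0,1\}$ and let $v$ be bounded. Put $u=2(1-\kappa)$ and $u'=u+\delta v$ with $\delta>0$ small. Then $\operatorname{sat}(u')-\operatorname{sat}(u)=\delta\kappa v$. Both signals solve (1), with inputs that differ by $\delta(v+g*(\kappa v))$, so (5) holds.

A general $\kappa$ is a weak-star limit of two-valued functions $\kappa_n$, and $g*(\kappa_nv)\to g*(\kappa v)$ pointwise and boundedly. Bounded $v$ are dense in $\mathcal L_2[0,\ell]$. ∎

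**Lemma 5.** *Suppose the incremental gain is infinite. Let $G_1(s)=G(s-\zeta)$, where $\zeta>0$ is small enough that $G_1$ is stable. For every $\Lambda_0$ there are $\ell\ge1$ and a measurable $\kappa:[0,\ell]\to\{0,1\}$ such that the solution of $v=1-g_1*(\kappa v)$ satisfies*
$$\Big|\int_0^\ell\kappa v\,dt\Big|\ge\Lambda_0\ell^2.$$

*Proof.* Let $(A,B,C)$ be a minimal realisation of $G$ and put $A_1=A+\zeta I$. Then $v=1-Cx$, where $\dot x=A_1x+B\kappa v$ and $x(0)=0$.

Suppose the claim fails. Solutions of this equation depend continuously on $\kappa$ in the weak-star topology. Hence $|\int_0^\ell\kappa v|\le\Lambda_0\ell^2$ for every $\ell\ge1$ and every $\kappa$ with values in $[0,1]$.

Let $x_0$ be the state reached at time one under some such gain. Continue with an arbitrary gain, and subtract the solution whose gain is zero on $[0,1]$ and the same afterwards. With time one as the new origin, the difference $e$ satisfies
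$$\dot e=(A_1-\kappa BC)e,\qquad e(0)=x_0,\qquad J(t):=\int_0^t\kappa Ce=O((1+t)^2),$$
uniformly in $\kappa$. Now
$$\frac d{dt}(e+BJ)=A_1(e+BJ)-A_1BJ,$$
and $A_1$ is Hurwitz. So $e=O((1+t)^2)$ uniformly in $\kappa$.

The states $x_0$ span the state space. Indeed a short pulse of gain at time $t\in(0,1)$ gives, in the limit, the direction $e^{A_1(1-t)}B$, and $(A_1,B)$ is controllable. Therefore the transition matrices of $A-\kappa BC$ over any interval of length $t$ are $O((1+t)^2e^{-\zeta t})$, uniformly in $\kappa$.

The difference of two solutions of (1) obeys $\Delta u=\Delta r-g*(\kappa\Delta u)$ for some $\kappa$ with values in $[0,1]$. Young's inequality now gives a finite incremental gain, a contradiction. ∎

### B. Existence of steady states

**Theorem 1.** *Let $G\in\mathcal R$ and $\phi=\operatorname{sat}$. Fix any incommensurate $\omega_1,\omega_2$ and any $q\ge1$. The following are equivalent.*

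*(a) The loop has finite incremental gain.*

*(b) For all plants in some $\|\cdot\|_1$-neighbourhood of $G$ in $\mathcal R$, every two-frequency input has exactly one steady state of order $q$.*

*(c) For all plants in some such neighbourhood, every trigonometric polynomial $R$ has at least one steady state of order $q$.*

*If (a) fails, then $G$ is a $\|\cdot\|_1$-limit of plants in $\mathcal R$, each having a trigonometric polynomial input with no steady state of order $q$. Each of these examples persists under small changes of the plant in $\|\cdot\|_1$ and of $R$ in the uniform norm.*

*Proof that (a) implies (b).* If $\|\tilde G-G\|_1\le1/(2h)$, then (5) holds for $\tilde G$ with constant $2h$. Let $V$ be a bounded measurable function on the torus, and let $\kappa$ be measurable with values in $[0,1]$. Apply the inequality to their restrictions to $\vartheta+t\nu$, $0\le t\le\ell$. The contribution of negative times to the convolution decays exponentially. Squaring, averaging over $\vartheta$, dividing by $\ell$ and letting $\ell\to\infty$ gives
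$$\|V\|\le2h\|V+\tilde G(\kappa V)\|$$
in $\mathcal L_2$ of the torus. By density this holds for all $V\in\mathcal L_2$.

Thus $\Phi_\lambda(U)=U+\lambda\tilde G\operatorname{sat}(U)$ satisfies $\|U-U'\|\le2h\|\Phi_\lambda(U)-\Phi_\lambda(U')\|$ for $0\le\lambda\le1$. If $\Phi_\lambda$ is onto, the contraction principle shows that $\Phi_{\lambda'}$ is onto whenever $2h\|\tilde G\|_1|\lambda'-\lambda|<1$. Starting from $\Phi_0=I$, we conclude that $\Phi_1$ is a bijection. ∎

Clearly (b) implies (c).

*Proof of the last assertion, and hence that (c) implies (a).* Suppose the incremental gain is infinite, and let $\varepsilon>0$. Choose $G_1$ as in Lemma 5 with $\|G_1-G\|_1<\varepsilon/3$. Take $W\in\mathbb R^{n\times n}$, $\beta$ and a tolerance $\eta$ from Lemma 3.

We may replace the saturation by $\psi(x)=1+\operatorname{sat}(x-1)=\min(2,x_+)$. For any plant $\tilde G$, this only replaces $U$ by $U+1$ and $R$ by $R+1+\tilde G(0)$.

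*Step 1: cells.* Given a bounded function $\rho$ on $[0,\ell]$ and a real number $x$, let
$$u=\rho+x-g_1*\psi(u),\qquad \Psi(x)=\int_0^\ell\psi(u)\,dt.\tag{6}$$
We call this a cell with input $x$ and output $\Psi(x)$. By Gronwall's inequality, adding a disturbance $d$ to the right side of the first equation changes the output by at most
$$e^{\ell\|g_1\|_\infty}\|d\|_{\mathcal L_1[0,\ell]}.\tag{7}$$
In particular $\Psi$ is globally Lipschitz. Take $\ell,\kappa,v$ from Lemma 5, with $\Lambda_0$ to be chosen. We use two kinds of cell.

An *amplifier* has $\rho=2\kappa-1+g_1*\kappa$. For small $|x|$ its solution is $u=2\kappa-1+xv$, with $\psi(u)=\kappa+x\kappa v$. Its characteristic is therefore
$$\Psi_1(x)=\Psi_1(0)+\Lambda x\quad\text{near }x=0,\qquad|\Lambda|\ge\Lambda_0\ell^2.\tag{8}$$

A *rectifier* has $\rho=0$. For $x\le0$ its solution is $u=x$. For small $x>0$ it is $xu^1$, where $u^1=1-g_1*(u^1)_+$. Hence
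$$\Psi_0(x)=c\,x_+\quad\text{near }x=0,\qquad c\ge c_0:=\int_0^1(u^1)_+\,dt>0.\tag{9}$$
The constant $c_0$ does not depend on $\ell$.

*Step 2: a weakly coupled network.* We use $n$ amplifiers, with inputs $x_i$ and outputs $o_i$, and $2n$ rectifiers, with inputs $x_i^\pm$ and outputs $o_i^\pm$. Each cell operates once per frame, with the amplifiers first. Put $\varsigma=|\Lambda|^{-1/2}$ and let $\delta>0$. In the frame $(p,\theta)$ define
$$
\begin{aligned}
z&=WY^{\rm old}+\beta(\theta-\alpha), & x_i&=\varsigma\delta z_i,\\
x_i^\pm&=\frac{o_i-\Psi_1(0)}{\varsigma\Lambda}\pm\delta, & Y_i&=\frac{o_i^+-o_i^-}{c\delta}-1,
\end{aligned}\tag{10}
$$
where $Y^{\rm old}$ is the value of $Y$ in the preceding frame.

Number all the cells $1,\dots,3n$ in order of operation. The input to cell $i$ has the form $b_i(\theta)+\sum_{l\ne i}w_{il}o_l$, where $b_i$ is continuous and $o_l$ is the latest output of cell $l$. The weights do not depend on $\delta$, and
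$$\sum|w_{il}|\le C_W\varsigma,\qquad C_W=2n+2c_0^{-1}\sum|W_{il}|.$$
Fix $\Lambda_0$, and with it the cells, so that
$$2\ell\sum|w_{il}|\le2C_W\Lambda_0^{-1/2}<\varepsilon/3.\tag{11}$$

We claim that there are $\delta,\eta'>0$ such that
$$|o-\Psi(x)|\le\eta'\text{ for every cell in every frame}\quad\Longrightarrow\quad|Y-\operatorname{sat}(z)|\le\eta.\tag{12}$$
The inputs $x_i^+$ and $x_i^-$ differ by $2\delta$, and $\Psi_0$ is globally Lipschitz. So if $\eta'\le\delta$, then $Y$, and hence $z$, is bounded independently of $\delta$. For small $\delta$, (8) applies and gives $x_i^\pm=\delta(z_i\pm1)+O(\eta')$. Then (9) applies and gives
$$Y_i=(z_i+1)_+-(z_i-1)_+-1+O(\eta'/\delta)=\operatorname{sat}(z_i)+O(\eta'/\delta).$$
Fixing $\delta$ and then $\eta'$ proves (12).

*Step 3: the plant and the input.* Take $T$ large in (3) and put $T_0=2^{-3n-1}T$, with $T_0>2\ell$. In each frame assign to cell $i$ the window $[t_i,t_i+\ell]$, where $t_i=2^{i-1}T_0$. The differences $t_i-t_l$, $i\ne l$, are distinct multiples of $T_0$ in $(-T/4,T/4)$. Let $\tau_{il}\in(0,T)$ be their residues modulo $T$. Define $G_2$ by
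$$g_2=g_1-\sum_{i\ne l}w_{il}\,\mathbf 1_{[\tau_{il}-\ell,\ \tau_{il}+\ell]}.$$
By (11), $\|G_2-G\|_1<2\varepsilon/3$. The term indexed by $(i,l)$ transmits the whole of the latest window $l$ to every instant of window $i$. It connects no other pair of windows, since the differences are separated by more than $2\ell$.

Let $0<\iota<\min(1,\varepsilon)/3$ and $R_0=2\|G_2\|_1+1$. Choose a continuous $R$ on $\mathbb T^2$ with the following two properties in every frame $(p,\theta)$:

- it equals $-R_0$ outside the windows;
- on window $i$ it is within $\iota$, in $\mathcal L_1$, of $\rho_i(t-t_i)+b_i(\theta)$, where $\rho_i$ is the function $\rho$ of that cell.

This is possible because the $b_i$ are continuous and the windows are interior to the frame.

*Step 4: there is no steady state.* Let $\|\hat G-G_2\|_1<\iota$ and $\|\hat R-R\|_\infty<\iota$. Suppose this loop has a steady state $U$ of order $q$. Since $0\le\psi\le2$, outside the windows we have $U\le-1+3\iota<0$, so $\psi(U)=0$ there.

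On almost every line, define the output of each cell to be the integral of $\psi(u)$ over its window. In each window $u$ then satisfies (6), with the input given by (10), up to a disturbance obeying
$$\|d\|_{\mathcal L_1[0,\ell]}\le\iota+3\iota\ell+2\ell\int_{T_0-\ell}^\infty|g_1|\,dt.$$
The last term accounts for the response of $G_1$ to earlier windows.

For $T$ large and $\iota$ small, (7) gives the hypothesis of (12). The values of $Y$ in the frames $(p,\theta)$ therefore form an $(\alpha,\eta)$-graph of the map in Lemma 3. Since $|\alpha-\alpha_0|\le\eta$ for large $T$, this is a contradiction.

Finally, finite sums of the functions $e^{-t},e^{-2t},\dots$ are dense in $\mathcal L_1(0,\infty)$. So $\hat G$ can be taken in $\mathcal R$, and $\hat R$ can be taken to be a trigonometric polynomial. We have $\|\hat G-G\|_1<\varepsilon$, and the conditions on $\hat G$ and $\hat R$ are open. ∎

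**Remark 1.** For every plant in $\mathcal R$ with saturation, Schauder's theorem gives a periodic response to every continuous periodic input. Brouwer's theorem solves every finite Galerkin truncation of (2). In the examples above, truncated harmonic balance is thus always solvable although the full equations are not.

**Remark 2.** The neighbourhood in (c) cannot be dropped. For $G=-2/(s+1)$ the incremental gain is infinite, since (5) fails with $\kappa=1$. Yet $U\mapsto R-G\operatorname{sat}(U)$ preserves order, and iteration from the constant $\|R\|_\infty+2$ converges to a steady state.

## V. Multivariable systems and the circle criterion

Now let $G$ act separately on each of $d$ channels. A nonlinearity is **slope-restricted on $[0,k]$** if $\phi=\nabla f$, where $f:\mathbb R^d\to\mathbb R$ is convex, $\phi$ is $k$-Lipschitz and $\phi(0)=0$. This is the multivariable class discussed in [5], [11].

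We need a differential equation that imitates an obstructed map. The two-register construction below is of the kind used by Branicky [19]. By Lemma 2 and smoothing, fix a smooth $F:\mathbb T\times\mathbb R^n\to\mathbb R^n$ with $|F|\le2$ that is obstructed at $\alpha_0$ with tolerance $\eta$.

**Lemma 6.** *There are $\lambda,\delta>0$ and a smooth, compactly supported $V:\mathbb T^2\times\mathbb R^{2n}\to\mathbb R^{2n}$ with the following property. Let $|\alpha-\alpha_0|\le\delta$, and let $z=(z_1,z_2)$ be bounded and locally absolutely continuous on $\mathbb R$, with*
$$\Big|\frac{dz}{d\xi}+\lambda z-V\big((\xi,\theta+\alpha\xi),z\big)\Big|\le\delta\quad\text{almost everywhere}.\tag{13}$$
*Then $|z_2(1)-F(\theta,z_2(0))|\le\eta$.*

*Proof.* Let $\beta_1,\beta_2\ge0$ be smooth functions supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. Let each have integral $b$, where $8e^{-b}\le\eta/2$. Let $\chi\ge0$ be smooth and compactly supported, and equal to one on the set $\max(|z_1|,|z_2|)\le2$. For $0\le\xi\le1$ put
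$$V((\xi,\theta'),z)=\chi(z)\Big(\beta_1(\xi)\big[F(\theta'-\alpha_0\xi,z_2)-z_1\big],\ \beta_2(\xi)[z_1-z_2]\Big),$$
and extend periodically in $\xi$.

Take $\delta\le\lambda$. Wherever $\max(|z_1|,|z_2|)$ exceeds $2$, its derivative is at most $-\lambda$ almost everywhere. It therefore never exceeds $2$ on a solution that is bounded on $\mathbb R$.

Consider the equation with $\lambda=\delta=0$ and $\alpha=\alpha_0$, starting from the same $z(0)$. During the first half of $[0,1]$, $z_2$ is constant and the distance from $z_1$ to $F(\theta,z_2(0))$ shrinks by the factor $e^{-b}$. During the second half, $z_1$ is constant and the distance from $z_2$ to $z_1$ shrinks by the same factor. The total error is at most $8e^{-b}$. Gronwall's inequality gives the result for small $\lambda$ and $\delta$. ∎

**Theorem 2.** *Let $G\in\mathcal R$ and $k>0$. Suppose $1+\kappa G$ has no zero in $\operatorname{Re}s\ge0$ for any $\kappa\in[0,k]$. Fix any incommensurate $\omega_1,\omega_2$ and any $q\ge1$.*

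*(a) If $\operatorname{Re}G(j\omega)>-1/k$ for all $\omega$, then every two-frequency input has exactly one steady state of order $q$, for every $d$ and every nonlinearity slope-restricted on $[0,k]$.*

*(b) If $\operatorname{Re}G(j\omega)<-1/k$ for some $\omega$, then there are a smooth nonlinearity slope-restricted on $[0,k]$ and an input*
$$r(t)=\operatorname{Re}\big(a_1e^{j\omega_1t}+a_2e^{j\omega_2t}\big),\qquad a_1,a_2\in\mathbb C^d,$$
*with no steady state of order $q$. The dimension $d$ depends only on $q$.*

*Proof.* Put $\kappa=k/2$ and $H=G/(1+\kappa G)\in\mathcal R$. Equation (2) is equivalent to
$$U=(1+\kappa G)^{-1}R-H\big(\phi(U)-\kappa U\big).\tag{14}$$
The map $\phi-\kappa I$ is $\kappa$-Lipschitz. Also $1-|\kappa H(j\omega)|$ has the sign of $\operatorname{Re}G(j\omega)+1/k$. In case (a) the right side of (14) is a contraction on $\mathcal L_2$, which proves (a).

In case (b) put $\mu=1/\|H\|_\infty<\kappa$. We first create a marginal mode by parametric modulation, and then make it follow (13).

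*Step 1: a marginal linear loop.* Let $\omega_0$ be the largest frequency at which $|H(j\omega)|$ is maximal, and write $-\mu H(j\omega_0)=e^{-j\gamma}$. Then $\sin\gamma\ne0$, since otherwise $1+(\kappa\pm\mu)G(j\omega_0)=0$ for one choice of sign. Put
$$L(s)=-\mu e^{j\gamma}H(s+j\omega_0),\qquad L^\#(s)=\overline{L(\bar s)},\qquad D=1-LL^\#.$$
We have $L(0)=1$, and $|L|<1$ in the open right half-plane. For real $\omega\ne0$ the choice of $\omega_0$ gives
$$|L(j\omega)L^\#(j\omega)|=\mu^2|H(j\omega_0+j\omega)|\,|H(j\omega_0-j\omega)|<1.$$
So $s=0$ is the only zero of $D$ in the closed right half-plane. Since $D$ is real rational with positive real part for $\operatorname{Re}s>0$, this zero is simple and $D'(0)=2\tau$ for some $\tau>0$.

Suppose that bounded complex vector signals on $\mathbb R$ satisfy $v=L(\bar v+w)$. We claim that there is a real signal $z$ with
$$\tau\dot z=\operatorname{Re}w,\qquad \|v-z\|_\infty\le C\|w\|_\infty,\tag{15}$$
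where $C$ depends only on $L$.

Eliminating $\bar v$ gives $Dv=Lw+LL^\#\bar w$. Apply the stable filter $s/((s+1)D)$ and then $d/dt+1$. This gives
$$\dot v=N_1w+N_2\bar w,\qquad N_1=sL/D,\quad N_2=sLL^\#/D.$$
Both $N_i$ are stable and proper, and equal $1/(2\tau)$ at zero. Write $N_i=1/(2\tau)+sS_i$ with $S_i$ stable and strictly proper, and put
$$z=\operatorname{Re}(v-S_1w-S_2\bar w).$$
Then $\tau\dot z=\operatorname{Re}w$. Moreover $v-\bar v=\frac{L-1}{s}\dot{\bar v}+Lw$, which is bounded by a multiple of $\|w\|_\infty$. This proves (15).

*Step 2: a time-varying potential.* Take $T$ large in (3) and put $\epsilon=\lambda\tau/T$. Below, $C$ denotes constants independent of $T$. Gradients on $\mathbb C^{2n}$ refer to the real inner product.

Let $\chi_0$ be smooth and compactly supported, and equal to one near the origin. Define
$$E(\vartheta,v)=\frac{\chi_0(\operatorname{Im}v)}{\lambda\sin\gamma}\big\langle\operatorname{Im}v,\ V(\vartheta,\operatorname{Re}v)\big\rangle.$$
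This function has compact support, and at real points $z$,
$$\operatorname{Re}\big(e^{-j\gamma}\nabla E(\vartheta,z)\big)=V(\vartheta,z)/\lambda.\tag{16}$$
Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put
$$Q(\vartheta,v)=\tfrac12(1-\epsilon)\,\chi_1(\epsilon^2\log|v|)\operatorname{Re}(e^{-j\gamma}v^{\mathsf T}v)+\epsilon E(\vartheta,v).$$
This is smooth and compactly supported. The gradient of $\frac12\operatorname{Re}(e^{-j\gamma}v^{\mathsf T}v)$ is $e^{j\gamma}\bar v$. The first and second derivatives of the cut-off are $O(\epsilon^2/|v|)$ and $O(\epsilon^2/|v|^2)$. Hence, for large $T$,
$$|\nabla Q|\le(1-\epsilon/2)|v|+C\epsilon,\qquad \mu\|\nabla^2Q\|\le\mu(1+C\epsilon)<\kappa.\tag{17}$$

Let $\varpi$ be a character of $\mathbb T^2$. Along each line it rotates at a frequency $\omega_c\in\mathbb Z\omega_1+\mathbb Z\omega_2$, and we can choose $\omega_c$ arbitrarily close to $\omega_0$. Define
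$$\Pi(\vartheta,u)=\mu\,Q\big(\vartheta,\overline{\varpi(\vartheta)}\,u\big).$$

*Step 3: a time-invariant nonlinearity.* Add channels $c\in\mathbb C^2$, so that $d=4n+4$. When $c_1c_2\ne0$, let $\vartheta(c)\in\mathbb T^2$ be the point whose original coordinates are $(\arg c_1,\arg c_2)/2\pi$. Let $\chi_2$ be smooth and compactly supported in $(\mathbb C\setminus\{0\})^2$, with values in $[0,1]$, and equal to one near $|c_1|=|c_2|=1$. For $\varrho>0$ put
$$f(c,u)=\frac\kappa2(|c|^2+|u|^2)+\chi_2(c/\varrho)\,\Pi(\vartheta(c),u).$$
Each derivative of the second term with respect to $c$ contributes a factor $O(1/\varrho)$. By (17), $\phi=\nabla f$ is slope-restricted on $[0,k]$ for large $\varrho$.

Apply zero input to the $u$ channels. Apply the input $\varrho(1+\kappa G(j\omega_i))e^{j\omega_it}$ to $c_i$, for $i=1,2$.

Suppose there is a steady state of order $q$. Since $\phi-\kappa I$ is bounded, (14) shows that the steady state is bounded. It also shows that $c/\varrho$ is within $O(\varrho^{-2})$ of the point of the unit torus that corresponds to $\vartheta$. Along almost every line, therefore,
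$$u=-H\big(\nabla_u\Pi(\vartheta,u)+O(\varrho^{-2})\big).$$
Put $\tilde v=\bar\varpi u$ and $L_c(s)=-\mu e^{j\gamma}H(s+j\omega_c)$. Then
$$\tilde v=L_cy,\qquad y=e^{-j\gamma}\nabla Q(\vartheta,\tilde v)+O(\varrho^{-2}).$$

For fixed $T$ the map $\nabla Q$ is bounded and Lipschitz, and $\|L_c-L\|_1\to0$ as $\omega_c\to\omega_0$. Given $T$, we can thus choose first $\omega_c$ and then $\varrho$ so that every steady state satisfies
$$v:=Ly,\qquad y=e^{-j\gamma}\nabla Q(\vartheta,v)+e,\qquad|e|\le\epsilon^2.\tag{18}$$

*Step 4: an a priori bound.* By (17) and (18), $|y|\le(1-\epsilon/2)|v|+C\epsilon$. Choose $\zeta$ to be a small fixed multiple of $\epsilon$, so that $\|L(\cdot-\zeta)\|_\infty\le1+\epsilon/4$. Write
$$\|y\|_t^2=\int_{-\infty}^te^{-2\zeta(t-t')}|y(t')|^2\,dt'.$$
This is finite, and Parseval's theorem with causality gives
$$\|y\|_t\le(1-\epsilon/4)\|y\|_t+C\epsilon\,\zeta^{-1/2}.$$
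Hence $\|y\|_t\le C\epsilon^{-1/2}$. Since $L$ is stable and strictly proper, the Cauchy–Schwarz inequality gives $\|v\|_\infty\le C\epsilon^{-1/2}$.

*Step 5: the contradiction.* For large $T$ this bound is below $\exp(\epsilon^{-2})$, so the cut-off $\chi_1$ is inactive. Then (18) reads
$$v=L(\bar v+w),\qquad w=\epsilon\big(-\bar v+e^{-j\gamma}\nabla E(\vartheta,v)\big)+e.$$
In particular $\|w\|_\infty\le C\epsilon^{1/2}$. By (15), (16) and the Lipschitz continuity of $\nabla E$,
$$T\dot z=-\lambda z+V(\vartheta,z)+O(\epsilon^{1/2}).$$
For large $T$ this is (13) in the time $\xi=t/T$.

The signal $z$ is built from the steady state by pointwise operations and convolutions. Its value at the start of the frame $(p,\theta)$ is therefore measurable in $\theta$, with period $q$ in $p$ and $\theta$. By Lemma 6 the values of $z_2$ form an $(\alpha,\eta)$-graph of $F$. For large $T$ this is impossible. ∎

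**Remark 3.** Corollary 2 of [5] says that Altshuller multipliers at all periods do no better than the circle criterion. That is a limitation of one class of tests. Theorem 2 applies to every test that is valid in all dimensions, even a test that claims only existence at one pair of incommensurate frequencies. We make no claim when $\min_\omega\operatorname{Re}G(j\omega)=-1/k$.

## VI. Periodic excitation

Here a **periodic solution** is a periodic, locally integrable $u$ that satisfies (1) almost everywhere on $\mathbb R$. To exclude all periods at once we use the perfect group $A_5$.

Let $a,b$ generate $\Gamma=A_5$, and take $K$ from (F1). Fix an irrational $\alpha\in(0,1)$. Put $\gamma(\xi)=b$ on $(0,\alpha)$ and $\gamma(\xi)=a$ on $(\alpha,1)$.

**Lemma 7.** *There is no family of measurable simplex-valued maps $\sigma_p$ on $\mathbb T$, periodic in $p\in\mathbb Z$, such that $\sigma_{p+1}(\xi)\subseteq\gamma(\xi)\sigma_p(\xi-\alpha)$ almost everywhere.*

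*Proof.* The mean number of vertices of $\sigma_p$ is non-increasing and periodic in $p$. So the inclusions are equalities almost everywhere.

On the finite set of sequences of simplices with the given period, define permutations by $(\hat a\Sigma)_p=a\Sigma_{p-1}$ and $(\hat b\Sigma)_p=b\Sigma_{p-1}$. The graph of $\Sigma(\xi)=(\sigma_p(\xi))_p$ is invariant under
$$(\xi-\alpha,\Sigma)\mapsto(\xi,\hat\gamma(\xi)\Sigma).\tag{19}$$
Choose an orbit $O$ of $\langle\hat a,\hat b\rangle$ that the graph visits with positive measure.

Take one square for each $o\in O$. Glue its top to the square $\hat ao$, and its right side to the square $\hat a^{-1}\hat bo$. The resulting surface is connected. On $\mathbb T\times O$, the map (19) is the return map to the bottom sides for the flow in direction $(\alpha,1)$. It is ergodic by (F3). The graph therefore has full measure in $\mathbb T\times O$, and $O$ is a single sequence.

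Commutators in $\langle\hat a,\hat b\rangle$ do not shift the index $p$. Since $A_5$ is its own commutator subgroup, their products act on each entry through all of $A_5$. So each entry of the fixed sequence is an invariant simplex, contrary to (F1). ∎

**Theorem 3.** *Let $\phi=\operatorname{sat}$ and $G_0(s)=-1.8e^{-4s}+0.81e^{-8s}$. Arbitrarily close to $G_0$ in $\|\cdot\|_1$ there is a plant $G$, a finite linear combination of strictly positive delays, together with a non-constant $C^\infty$ periodic input $r$, such that:*

*(a) the OZF multiplier $M(s)=1-0.9e^{4s}$ is suitable for $1+G$;*

*(b) the loop is well-posed, and $|u(t)|\le\|r\|_\infty+\|G\|_1$ after the initial time, whatever the initial history;*

*(c) there is no periodic solution of any period.*

*Proof.* Since $1+G_0=(1-0.9e^{-4s})^2$, we have
$$\operatorname{Re}[M(1+G_0)](j\omega)=|1-0.9e^{-4j\omega}|^2(1-0.9\cos4\omega)\ge10^{-3}.$$
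So (a) holds near $G_0$. Part (b) holds because the delays are positive and $|\operatorname{sat}|\le1$. It remains to arrange (c).

*Step 1: a network with no periodic solution.* Take $P$ and $\eta_0$ from Lemma 1, and extend $P$ to $P_0:\mathbb C^m\to K$. By (F2), the map
$$(c,x,x')\mapsto\tfrac{1+c}2\,aP_0(x)+\tfrac{1-c}2\,bP_0(x')$$
is within $\eta_0$ of some $W_2\operatorname{sat}(W_1(c,x,x')+\beta_1)$ on $[-1,1]^{1+2m}$.

Consider measurable functions on $[-1,2]$, with components in $[-1,1]$, that satisfy for all $p\in\mathbb Z$ and almost every $\xi\in(0,1)$
$$
\begin{aligned}
c_p(\xi)&=\operatorname{sat}\big(c'_{p-1}(\xi)+\xi-\alpha\big),\qquad c'_p(\xi)=\operatorname{sat}\big(c_{p-1}(\xi)\big),\\
Z_p(\xi)&=\operatorname{sat}\Big(W_1\big(c_{p-1}(\xi),X_{p-1}(\xi-\alpha),X_{p-1}(\xi-\alpha+1)\big)+\beta_1\Big),\\
X_p(\xi)&=\operatorname{sat}\big(W_2Z_{p-1}(\xi)\big).
\end{aligned}\tag{20}
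$$
The first line gives $c_{p+2}=\operatorname{sat}(c_p+\xi-\alpha)$ for all integers $p$, which forces $c_p(\xi)=\operatorname{sign}(\xi-\alpha)$. Consequently
$$\big|X_{p+2}(\xi)-\gamma(\xi)P_0\big(X_p((\xi-\alpha)\bmod1)\big)\big|\le\eta_0.$$
Thus $X_p\in\mathcal N$ almost everywhere on $(0,1)$. By (4), the maps $\sigma_p=S(X_{2p})$ satisfy the inclusions of Lemma 7. So (20) has no solution that is periodic in $p$.

Number the scalar components $1,\dots,n$ and call them nodes. Then (20) has the form
$$Y^i_p=\operatorname{sat}(z^i_p),\qquad z^i_p(\xi)=\beta^i(\xi)+\sum_{i'\ne i}\ \sum_{\varsigma\in\{0,\alpha,\alpha-1\}}w_{ii'\varsigma}\,Y^{i'}_{p-1}(\xi-\varsigma),\tag{21}$$
with each $\beta^i$ affine.

*Step 2: the plant and the input.* For a large integer $h$ put
$$J=3h+1,\qquad \Lambda=1.8(-1.458)^h,\qquad l_i=2^i(2J+3),\qquad N=4l_n,$$
and define
$$G(s)=G_0(s)-\frac1\Lambda\sum w_{ii'\varsigma}\exp\!\big(-s[4(N+l_i-l_{i'}-J)+\varsigma]\big).\tag{22}$$
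All the delays are positive, and $\|G-G_0\|_1\to0$ as $h\to\infty$.

Call the interval $4l+[-1,2]$ slot $l$, and write $y[l](\xi)=\operatorname{sat}(u(4l+\xi))$. Node $i$ owns the slots congruent modulo $N$ to $l_i+e$, where $0\le e\le J$ and $e\not\equiv2\pmod3$. These slots are active and all others are inactive. On inactive slots set $r=2+\|G\|_1$, so that $y=1$ there for every solution.

At a time $4l+\xi$ with $\xi\in[0,1]$, each term of $G$ reads from a single slot. The terms of $G_0$ join active slots only within one node and one period.

A term of the sum in (22) joins active slots only from the last slot of node $i'$ to the first slot of node $i$ in the next period. To see this, let the receiving and sending slots have offsets $e$ and $e'$. Reduction modulo $2J+3$ gives $e-e'+J\equiv0$, so $e=0$ and $e'=J$. The nodes are then determined, because the differences $l_i-l_{i'}$, $i\ne i'$, are distinct modulo $N$.

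On $4l+[0,1]$, for active $l$, let $r$ be the constant that cancels the contributions of inactive slots. On the first slot of node $i$ add $\beta^i(\xi)/\Lambda$. We have prescribed $r$ as an affine function on each of a family of disjoint closed intervals. Extend it to a smooth function of period $4N$. It is not constant, because the bias $\xi-\alpha$ is not.

*Step 3: the loop solves (21).* Let $u$ solve (1) on $\mathbb R$, and put $Y^i_p=y[pN+l_i+J]$. Write $y_e=y[pN+l_i+e]$. For almost every $\xi\in(0,1)$ the loop equations give
$$y_0=\operatorname{sat}(z^i_p/\Lambda),\qquad y_{3e+1}=\operatorname{sat}(1.8y_{3e})\ \ (0\le e\le h),\qquad y_{3e+3}=-0.81y_{3e+1}\ \ (0\le e<h).$$
Now $1.8\times0.81=1.458$, and $\operatorname{sat}(\lambda\operatorname{sat}(x))=\operatorname{sat}(\lambda x)$ whenever $|\lambda|\ge1$. Hence $y_J=\operatorname{sat}(z^i_p)$, which is (21).

If $u$ is periodic, its period is also a period of $r$ by (1). Since $r$ is continuous and non-constant, that period is commensurate with $4N$. Then $Y^i_p$ is periodic in $p$, contrary to Step 1. ∎

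**Remark 4.** The plant belongs to the class $\mathcal S$ of [5], and by (b) the solutions are uniformly bounded and uniformly ultimately bounded. So Conjecture 2b of [5] fails, even if one also assumes an OZF multiplier and accepts subharmonic solutions. Conjecture 1 of [5] assumes an Altshuller multiplier for the period of the input. The multiplier in (a) is not of that kind, and Theorem 3 makes no claim about Conjecture 1.

## VII. Examples

### A. A second-order plant

Let
$$G(s)=\frac3{(s+\frac14)^2+1}.$$
Since $\operatorname{Re}[(1+2j\omega)G(j\omega)]>0$, the OZF multiplier $(s+\frac12)/(s+a)$ is suitable for $1+G$ when $a$ is large.

After removing a factor $e^{-t/4}$, the loop with gain $\kappa(t)$ is $\ddot x+(1+3\kappa)x=0$. Start from $(x,\dot x)=(1,0)$. Apply $\kappa=1$ for time $\pi/4$ and then $\kappa=0$ for time $\pi/2$. The state becomes $(-2,0)$. Since $2e^{-3\pi/16}>1$, repeating this gain violates (5) for every $h$. The incremental gain with saturation is therefore infinite.

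By Theorem 1 there are rational plants arbitrarily close to $G$, certified by the same multiplier, for which some two-frequency trigonometric polynomial has no steady state of order $q$.

### B. The plant of Fromion and Safonov

The plant
$$G(s)=\frac{909}{(s^2+0.1s+1)(s+100)}$$
has a suitable OZF multiplier for $k=1$ [3], [5]. Its closed-loop polynomial $s^3+100.1s^2+11s+100+909\kappa$ is Hurwitz for $0\le\kappa\le1$, while $\operatorname{Re}G(2j)<-3$. So Theorem 2(b) applies to this plant without perturbation, at every pair of incommensurate frequencies.

## VIII. Conclusion

For stable, strictly proper rational plants with saturation, robust existence of a two-frequency steady state is equivalent to finite incremental gain. For multivariable gradient nonlinearities, and plants that are stable for all linear gains in the slope range, the threshold for existence is that of the circle criterion. Multipliers beyond these thresholds still bound the power of the response, but they do not ensure that the harmonic balance equations have a solution. With pure delays, existence can fail even for periodic excitation.

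In Theorems 1 and 2 the subharmonic order is fixed before the counterexample is chosen. We do not know whether a single continuous input can exclude all orders in those settings. The constructions also use plants of high order or many channels, and the smallest order and dimension at which existence can fail robustly remain open.

## References

[1] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 6, 89–108, 1968.

[2] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Autom. Control*, 47, 173–177, 2002.

[3] V. Fromion and M. G. Safonov, "Popov–Zames–Falb multipliers and continuity of the input/output map," *IFAC NOLCOS*, 2004.

[4] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems. Part one," *IEEE Trans. Autom. Control*, 11, 228–238, 1966.

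[5] W. P. Heath, S. Das and J. Carrasco, "Multipliers for forced Lurye systems with slope-restricted nonlinearities," arXiv:2512.24453, 2025.

[6] D. A. Altshuller, "Delay-integral-quadratic constraints and stability multipliers for systems with MIMO nonlinearities," *IEEE Trans. Autom. Control*, 56, 738–747, 2011.

[7] R. Oliver, "Fixed-point sets of group actions on finite acyclic complexes," *Comment. Math. Helv.*, 50, 155–177, 1975.

[8] V. A. Yakubovich, "The matrix-inequality method in the theory of the stability of nonlinear control systems. I," *Autom. Remote Control*, 25, 905–916, 1964.

[9] C. Guiver, H. Logemann and M. R. Opmeer, "Infinite-dimensional Lur'e systems: input-to-state stability and convergence properties," *SIAM J. Control Optim.*, 57, 334–365, 2019.

[10] V. Fromion, M. G. Safonov and G. Scorletti, "Necessary and sufficient conditions for Lur'e system incremental stability," *European Control Conference*, 2003.

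[11] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, 69, 4851–4858, 2024.

[12] A. M. Fink and P. O. Frederickson, "Ultimate boundedness does not imply almost periodicity," *J. Differential Equations*, 9, 280–284, 1971.

[13] G. Ochs and V. I. Oseledets, "Topological fixed point theorems do not hold for random dynamical systems," *J. Dynam. Differential Equations*, 11, 583–593, 1999.

[14] E. E. Floyd and R. W. Richardson, "An action of a finite group on an $n$-cell without stationary points," *Bull. Amer. Math. Soc.*, 65, 73–76, 1959.

[15] S. Illman, "Smooth equivariant triangulations of $G$-manifolds for $G$ a finite group," *Math. Ann.*, 233, 199–220, 1978.

[16] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, 2, 303–314, 1989.

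[17] W. A. Veech, "Teichmüller curves in moduli space, Eisenstein series and an application to triangular billiards," *Invent. Math.*, 97, 553–583, 1989.

[18] E. Gutkin and C. Judge, "Affine mappings of translation surfaces: geometry and arithmetic," *Duke Math. J.*, 103, 191–213, 2000.

[19] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, 138, 67–100, 1995.
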